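\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wealth}{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Scalar Proof of Exponential Growth for the\\ Sequential Kernelized Stein Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martinez-Taboada and Ramdas showed that the wealth of their sequential kernelized Stein discrepancy test grows exponentially under the alternative, even when the Stein kernel is unbounded. We give a short and elementary proof of this theorem, for the same test and with the same constant. The original argument goes through a strong law of large numbers in a reproducing kernel Hilbert space. Ours works only with real random variables, and rests on the variance of a sample mean and the ordinary strong law. It also identifies the exact growth rate, and requires only that the kernel be square integrable at two independent observations.
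\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A statistical model is often specified by a density $p$ whose normalizing constant cannot be computed. To check such a model $P$ against observations $X_1,X_2,\ldots\sim Q$, one needs a test of $H_0:Q=P$ against $H_1:Q\neq P$ in which that constant plays no role. When observations are expensive, one would also like to stop sampling as soon as the evidence suffices.

\citet{mr2025} constructed a test with both properties. A gambler bets on each new observation, receives a payoff computed from a Stein kernel, and rejects $H_0$ once the accumulated wealth is large. The level of the test follows in a few lines from Ville's inequality. The main theorem of their paper (Theorem 2 there) concerns power: under the alternative, the wealth grows exponentially, at no less than an explicit rate $r^*$. Its proof takes several pages. The difficulty is that the payoffs are unbounded, each payoff depends on all earlier observations, and each bet depends on the earlier payoffs.

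We prove that theorem in about a page, using two observations.
\begin{itemize}
\item \textbf{Condition on the present observation.} Given the past, the payoff is a random function, and it is natural to study its convergence in a function space. Given $X_t$ instead, the unnormalized payoff of round $t$ is a sample mean of $t-1$ independent real variables. Its mean squared error is $O(1/t)$, and this estimate disposes of the dependence between rounds.
\item \textbf{Take the limit before bounding the logarithm.} The normalization and the bet are both convergent scalar factors, so a single deterministic fact replaces each by its limit. What remains is the wealth of a gambler with i.i.d.\ returns, for which $r^*$ is a one-line computation.
\end{itemize}

After reviewing earlier work in Section~\ref{sec:related}, we describe the test in Section~\ref{sec:background} and state the theorem in Section~\ref{sec:main}. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:comparison} compares the two arguments, and Appendix~\ref{app:proofs} contains the complete proof.

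\section{RELATED WORK}\label{sec:related}

The kernelized Stein discrepancy (KSD) was developed for samples of fixed size by \citet{liu2016}, \citet{chwialkowski2016} and \citet{gorham2017}. Kernel methods have since been combined with testing by betting \citep{shafer2021} for two-sample problems \citep{shekhar2024,xu2026}, independence \citep{podkopaev2023} and goodness of fit \citep{zhou2024}. These analyses use bounded payoffs. The closest work to ours is \citet{mr2025}, which contains the only proof of the theorem that we know of. The test, the constant $r^*$, and the plan of comparing the payoffs with their population counterparts are all due to them.

The LBOW (`lower-bound on the wealth') strategy comes from \citet{wsr2024}, who derived it from an inequality of \citet{fan2015}. Exact growth rates of other strategies have been obtained from regret bounds \citep{wsj2025} and from consistency of plug-in estimates \citep[Section 5.7]{flynn2027}. Comparing a convergent strategy with its limit through a Lipschitz bound on the logarithm is a known device. For example, \citet{wang2026} use it for bounded data and clipped bets.

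Our other ingredients are classical. The conditioning in Proposition~\ref{prop:mean} is the projection idea of \citet{hoeffding1948}, and second moments of similar running kernel averages appear in \citet{chatterjee2025}. Proposition~\ref{prop:factor} is a form of Toeplitz's lemma. The principle that a convergent sequence of functions may be replaced by its limit in a time average goes back to \citet{maker1940} and \citet{breiman1957}. Our contribution is to assemble these ideas into a short proof, which invokes none of the results cited in this section.

\section{BACKGROUND}\label{sec:background}

\subsection{The Stein Kernel}

Let $p$ be a density on $\mathcal X\subseteq\R^d$ with score $s_p=\nabla\log p$, and let $k$ be a sufficiently smooth positive semidefinite kernel. The associated Stein kernel is
\begin{align*}
h_p(x,y)={}&\langle s_p(x),s_p(y)\rangle k(x,y)+\langle s_p(y),\nabla_xk(x,y)\rangle\\
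&+\langle s_p(x),\nabla_yk(x,y)\rangle+\nabla_x\cdot\nabla_yk(x,y).
\end{align*}
It is symmetric and positive semidefinite, so $h_p(x,y)^2\le h_p(x,x)h_p(y,y)$. For i.i.d.\ $X$ and $X'$, this gives
\begin{equation}\label{eq:diag}
\E[h_p(X,X')^2]\le\big(\E[h_p(X,X)]\big)^2 .
\end{equation}
The kernel may be unbounded. As in \citet{mr2025}, the test takes as input a measurable function $M_p:\mathcal X\to[0,\infty)$ satisfying
\begin{equation}\label{eq:lower}
h_p(x,y)\ge -M_p(x)\qquad\text{for all }x,y\in\mathcal X .
\end{equation}

\subsection{The Betting Test}

The payoff function of round $t$ is
\[
g_t(x)=\frac{\sum_{i<t}h_p(X_i,x)}{\sum_{i<t}M_p(X_i)},
\]
with $g_t=0$ when the denominator vanishes, as it does for $t=1$. By \eqref{eq:lower}, $g_t\ge-1$. Given a level $\alpha\in(0,1)$ and bets $\lambda_t\in[0,1]$ determined by $X_1,\ldots,X_{t-1}$, the wealth and the rejection time are
\[
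\wealth_t=\prod_{i=1}^t\big(1+\lambda_ig_i(X_i)\big),\qquad \tau=\inf\{t\ge1:\wealth_t\ge1/\alpha\}.
\]
Under $H_0$ and the usual regularity conditions, Stein's identity gives $\E[h_p(x,X_t)]=0$ for every $x$. The wealth is then a nonnegative martingale started at one, so $\Pb(\tau<\infty)\le\alpha$ by the inequality of \citet{ville1939}. This validity statement \citep[Theorem 1]{mr2025} is not needed below.

\begin{definition}[LBOW strategy]\label{def:lbow}
Let $S_t=\sum_{i\le t}g_i(X_i)$ and $V_t=\sum_{i\le t}g_i(X_i)^2$. The LBOW bets are
\[
\lambda_t=\frac{S_{t-1}}{S_{t-1}+V_{t-1}}\quad\text{if }S_{t-1}>0,\qquad\lambda_t=0\quad\text{otherwise}.
\]
\end{definition}

Since $S_{t-1}>0$ forces $V_{t-1}>0$, every bet lies in $[0,1)$, and the wealth stays positive.\footnote{\citet{mr2025} write the bet as $0\vee S/(S+V)$. We read this as zero whenever $S\le0$: the ratio exceeds one if $S+V<0$, whereas their algorithm requires bets in $[0,1]$ and their proof requires bets in $[0,1)$. Any other choice in $[0,1)$ on those rounds leaves our proof unchanged. Our indexing is that of their proof. Their definition delays the sums by one more round, which also leaves our proof unchanged.}

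\section{GROWTH OF THE WEALTH UNDER THE ALTERNATIVE}\label{sec:main}

Replacing the two sums in $g_t$ by expectations gives the population payoff
\[
g^*(x)=\frac{\E[h_p(X,x)]}{\E[M_p(X)]},\qquad X\sim Q .
\]
The theorem below says that LBOW grows at the same rate as a gambler who knows $g^*$ and stakes a fixed fraction $\lambda^*$. It is proved in Appendix~\ref{app:proofs}.

\begin{theorem}[Growth rate of LBOW]\label{thm:main}
Let $X,X',X_1,X_2,\ldots$ be i.i.d.\ with law $Q$. Suppose that $\E[h_p(X,X')^2]<\infty$ and $0<\E[M_p(X)]<\infty$. Put $a=\E[g^*(X)]$ and $b=\E[g^*(X)^2]$. If $a>0$, then with $\lambda^*=a/(a+b)$ the LBOW wealth satisfies, almost surely,
\[
\lim_{t\to\infty}\frac{\log\wealth_t}{t}=\E\big[\log\big(1+\lambda^*g^*(X)\big)\big]\;\ge\;\frac{a^2/2}{a+b}=:r^* .
\]
In particular, $\wealth_t\to\infty$ almost surely and $\Pb(\tau<\infty)=1$.
\end{theorem}

This contains Theorem 2 of \citet{mr2025} in full. That theorem assumes $\E[h_p(X,X)]<\infty$, which implies our kernel condition by \eqref{eq:diag}. Its other assumptions are the same as ours, with $\E[M_p(X)]>0$ implicit in the definition of $g^*$. It concludes that $\liminf_t t^{-1}\log\wealth_t\ge r^*$, with the same two consequences.

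The proof uses neither the symmetry nor the positive semidefiniteness of $h_p$. Theorem~\ref{thm:main} therefore holds for any measurable function of two variables that satisfies \eqref{eq:lower} and the stated hypotheses, on any measurable space.

\section{CONCLUSION}\label{sec:conclusion}

Exponential growth of the sequential KSD wealth follows from the variance of a sample mean and the scalar strong law. The same argument gives the exact rate, under a weaker condition on the kernel. Because it makes no use of the form of the kernel, it applies as it stands to Stein kernels on discrete or other non-Euclidean domains, provided that a bound of the form \eqref{eq:lower} is available.

\appendix

\section{COMPARISON TO THE ORIGINAL PROOF}\label{app:comparison}

The proof of \citet{mr2025} consists of three convergence arguments. Their Propositions 1 and 2 find the limits of $S_t/t$ and $V_t/t$. Each writes the payoff as an inner product in a reproducing kernel Hilbert space, applies the Banach-space strong law to the empirical mean embedding, and combines five probability estimates by a union bound. The third argument bounds each logarithmic increment below by a quadratic with random coefficients, and then shows that two further remainders vanish.

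Arguing along a fixed sample path would remove the union bounds from that proof, but would leave its tools and its three parts in place. We make two further changes. First, the embedding and the vector-valued strong law are replaced by the variance bound \eqref{eq:var}, and the limits of $S_t/t$ and $V_t/t$ are read off together. We never need the functions $g_t$ to converge. Second, the quadratic bound, which is the same as theirs, is applied only to the limiting return $\lambda^*g^*(X)$. Its coefficients are then constants, so it produces no remainders.

The first change is also what weakens the moment condition, since the diagonal $h_p(X,X)$ entered only as the squared norm of the embedding. The following example, which the proof does not use, shows that the weakening is strict. Take $P=\mathcal N(0,1)$ and $k(x,y)=(1+(x-y)^2)^{-1/2}$. Then $h_p(x,x)=x^2+1$ and $|h_p(x,y)-xy\,k(x,y)|\le3$. Since $|y|\le|x-y|$ whenever $xy<0$, the function $M_p(x)=|x|+3$ satisfies \eqref{eq:lower}. Let $Q$ have the Student density $q(x)=(2+x^2)^{-3/2}$, so that $\E[M_p(X)]<\infty$ but $\E[h_p(X,X)]=\infty$. With $\psi(x)=x^2q(x)$, the inequality $2\psi(x)\psi(y)\le\psi(x)^2+\psi(y)^2$ gives
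\[
\E\big[(XX'k(X,X'))^2\big]=\iint\frac{\psi(x)\psi(y)}{1+(x-y)^2}\,dx\,dy\le\pi\int\psi(x)^2\,dx<\infty .
\]
Hence $\E[h_p(X,X')^2]<\infty$.

\section{PROOFS}\label{app:proofs}

\subsection{Notation}

We work under the hypotheses of Theorem~\ref{thm:main}. Let $m=\E[M_p(X)]$ and
\[
Y_t=g_t(X_t),\qquad Z_t=g^*(X_t),\qquad F_t=\frac{\sum_{i<t}h_p(X_i,X_t)}{t-1},\qquad c_t=\frac{t-1}{\sum_{i<t}M_p(X_i)},
\]
where a fraction with zero denominator is taken to be zero. Thus $Y_t=c_tF_t$. The $Z_t$ are i.i.d.\ with mean $a$ and second moment $b$. Integrating \eqref{eq:lower} gives $Z_t\ge-1$. Jensen's inequality gives $0<a^2\le b\le\E[h_p(X,X')^2]/m^2<\infty$, so $\lambda^*\in(0,1)$.

A letter such as $Y$ or $\lambda$ without a time index denotes the whole sequence, and sequences are multiplied termwise. For real sequences $u$ and $v$, we write
\[
\|u\|_t=\Big(\frac1t\sum_{i\le t}u_i^2\Big)^{1/2},\qquad\qquad u\approx v\quad\text{if}\quad\|u-v\|_t\to0 .
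\]
Each $\|\cdot\|_t$ obeys the triangle inequality, and $\frac1t\sum_{i\le t}|u_i|\le\|u\|_t$.

\subsection{Auxiliary Results}

\begin{proposition}\label{prop:mean}
Almost surely, $F\approx mZ$.
\end{proposition}

\begin{proof}
Let $D=F-mZ$. For $t\ge2$ and conditionally on $X_t$, the variable $F_t$ is the average of $t-1$ i.i.d.\ variables with mean $mZ_t$. Therefore
\begin{equation}\label{eq:var}
\E[D_t^2]=\frac{\E\big[\Var\big(h_p(X_1,X_t)\mid X_t\big)\big]}{t-1}\le\frac{\E[h_p(X,X')^2]}{t-1}.
\end{equation}
Also $\E[D_1^2]=m^2b<\infty$. Hence $W=\sum_{i\ge1}D_i^2/\sqrt i$ has finite expectation, and is finite almost surely. The claim follows from $\|D\|_t^2\le W/\sqrt t$.
\end{proof}

\begin{proposition}\label{prop:factor}
Let $u,v,\gamma$ be real sequences with $u\approx v$, $\sup_t\|v\|_t<\infty$ and $\gamma_t\to\gamma^*\in\R$. Then $\gamma u\approx\gamma^*v$.
\end{proposition}

\begin{proof}
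By the triangle inequality, $B=\sup_t\|u\|_t$ is finite. Write $\gamma u-\gamma^*v=(\gamma-\gamma^*)u+\gamma^*(u-v)$. For any fixed $n$, the first $n$ terms of a sequence do not affect $\limsup_t\|\cdot\|_t$, so
\[
\limsup_{t\to\infty}\|\gamma u-\gamma^*v\|_t\le B\sup_{i>n}|\gamma_i-\gamma^*| .
\]
Let $n\to\infty$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The limiting rate is at least $r^*$.} For $z\ge-1$ and $0\le s\le\lambda^*$, we have $1+sz\ge1-\lambda^*>0$. Hence
\[
0\le\lambda^*z-\log(1+\lambda^*z)=\int_0^{\lambda^*}\frac{sz^2}{1+sz}\,ds\le\frac{(\lambda^*)^2z^2}{2(1-\lambda^*)} .
\]
Thus $\log(1+\lambda^*Z_1)$ is integrable. Since $\lambda^*b/(1-\lambda^*)=a$, its expectation $r$ satisfies
\[
r\ge\lambda^*a-\frac{\lambda^*a}{2}=r^*>0 .
\]

For the rest of the proof, fix a sample path on which $F\approx mZ$ and on which the running averages of the four integrable i.i.d.\ sequences $M_p(X_i)$, $Z_i$, $Z_i^2$ and $\log(1+\lambda^*Z_i)$ tend to $m$, $a$, $b$ and $r$, respectively. By Proposition~\ref{prop:mean} and the strong law of large numbers, almost every path qualifies. On such a path, $\sup_t\|Z\|_t<\infty$.

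\medskip
\emph{The bets converge.} Since $c_t\to1/m$, Proposition~\ref{prop:factor} gives $Y=cF\approx Z$. Both
\[
\Big|\frac{S_t}{t}-\frac1t\sum_{i\le t}Z_i\Big|\qquad\text{and}\qquad\Big|\sqrt{V_t/t}-\|Z\|_t\Big|
\]
are at most $\|Y-Z\|_t$. Therefore $S_t/t\to a>0$ and $V_t/t\to b$, and so $\lambda_t\to\lambda^*$.

\medskip
\emph{The growth rate converges.} A second application of Proposition~\ref{prop:factor} gives $\lambda Y\approx\lambda^*Z$. Every $\lambda_t$ is less than one and so is their limit, so $\rho=\sup_t\lambda_t$ satisfies $\lambda^*\le\rho<1$. All the numbers $\lambda_iY_i$ and $\lambda^*Z_i$ lie in $[-\rho,\infty)$, where $x\mapsto\log(1+x)$ is Lipschitz with constant $1/(1-\rho)$. Consequently,
\[
\Big|\frac{\log\wealth_t}{t}-\frac1t\sum_{i\le t}\log(1+\lambda^*Z_i)\Big|\le\frac{\|\lambda Y-\lambda^*Z\|_t}{1-\rho}\longrightarrow0 .
\]
Hence $t^{-1}\log\wealth_t\to r\ge r^*>0$ on almost every path. On each such path, $\wealth_t\to\infty$ and $\tau<\infty$.
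\end{proof}

\end{document}
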